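# Checkerboards or Roughness: NTK Lower Bounds for Every Weight-Sharing Pattern

Claude

*Autonomous unpublished manuscript*

## Abstract

Jacot, Gabriel, Ged and Hongler used the Neural Tangent Kernel (NTK) of graph-based networks to explain checkerboard and border artifacts. They proposed to suppress them by changing the nonlinearity, the parametrization and the learning rates. We determine how smooth the NTK between pixels can be made in their infinite-width model, when the graph and the weight sharing are free as well. For latent or white-noise inputs, it is never smoother than a Brownian covariance: a fraction at least $c/K$ of its non-constant spectral mass lies above frequency $K$, where $c$ depends only on the dimension of the image. A resize-convolution network in the ordered regime attains this rate. We also prove a lower bound on the eigenvalues that requires no translation invariance. For networks with one latent vector and constant in-degree in each layer, we identify the closure of the set of attainable kernels. Finally, we prove a converse to their checkerboard theorem: at constant in-degree, a sorted power spectrum can decay faster than $k^{-2}$ only by concentrating on checkerboard patterns. The exponent $2$ is optimal.

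## 1 Introduction

Convolutional generators leave traces at high spatial frequencies. The best known are checkerboard patterns [2], but the whole tail of the power spectrum can be distorted [3, 4], to an extent that depends on the upsampling layers [5].

Jacot, Gabriel, Ged and Hongler [1] studied such artifacts through the NTK [6]. They introduced Graph-Based Neural Networks (GB-NNs), in which the connections between positions and the sharing of weights are arbitrary. For deconvolutional networks (DC-NNs), they found two behaviors at large depth: a checkerboard kernel in the *ordered* regime and a Kronecker delta in the *chaotic* regime. Neither is a smooth function of the two pixels. One may therefore hope to do better with another graph, another sharing pattern, or a finer tuning of each layer.

Existing analyses concern particular architectures. Spatial kernels have been computed for standard layers [7, 8], and there are conditions under which an upsampling layer creates no checkerboard [9]. Heckel and Soltanolkotabi [10] prove that a two-layer generator with a *fixed* interpolation filter fits low frequencies first. In their experiments, this preference fades when the filters are learned and the network is wide. We know of no earlier bound that applies to all ways of sharing learned weights.

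### 1.1 Our Contributions

We show that the normalized NTK of every GB-NN is comparable to a kernel that measures overlaps of sets, and that a Gaussian field with this covariance is hard to predict along any sequence of pixels (Theorem 2). At constant in-degree and with one latent vector, overlap kernels are exactly the limits of attainable kernels (Proposition 3).

From this we derive lower bounds of order $1/K$ for the mass above frequency $K$ (Theorem 4) and for the tail of the eigenvalues (Theorem 5). They hold for every depth, graph, nonlinearity, bias and choice of learning rates.

We then show that, at constant in-degree, checkerboards are the only way to obtain a more concentrated power spectrum (Theorem 7). A local network with $2^D$ weight matrices per layer matches all three bounds (Theorem 8).

Several ingredients are classical. Building the features of a compositional kernel by sums and products follows [11, 12]. Overlap kernels form a section of the correlation cone [13], and the triangle inequality is a familiar obstruction for similarities of sets [14]. The $1/K$ tail of a sharp interface is Porod's law [15]. Our prediction inequality is in the spirit of local nondeterminism [16]. The proof of Theorem 7 adapts the gap arguments used around the idempotent theorem [17, 18, 19]; see [20] for nearly sparse Boolean functions on the cube.

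## 2 Graph-Based Neural Networks

A GB-NN has finite sets of positions $I_0,\dots,I_L$, with $n_\ell$ channels at each position of $I_\ell$. For $\ell\ge1$, each $p\in I_\ell$ has a nonempty finite set of *labels* $A(p)$, and a parent $q_k(p)\in I_{\ell-1}$ for each $k\in A(p)$. Connections of a layer with the same label share their weight matrix. Starting from $\alpha^{(0,q)}=x_q$, the network computes

$$
\tilde\alpha^{(\ell,p)}=\beta_\ell b^{(\ell)}+\sqrt{\frac{1-\beta_\ell^2}{|A(p)|\,n_{\ell-1}}}\sum_{k\in A(p)}W^{(\ell,k)}\alpha^{(\ell-1,q_k(p))},
\qquad
\alpha^{(\ell,p)}=\sigma_\ell\big(\tilde\alpha^{(\ell,p)}\big),
$$

and outputs $\tilde\alpha^{(L)}$. The parameters start as independent standard Gaussians, and $\beta_\ell\in[0,1]$. Each $\sigma_\ell$ is Lipschitz, with $\mathbb E[\sigma_\ell(Z)^2]=1$ for $Z\sim\mathcal N(0,1)$. The weights and biases of layer $\ell$ have learning rates $\eta_\ell,\eta'_\ell\ge0$.

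We call the network *regular* if $|A(p)|$ depends only on the layer of $p$.

**Remark 1.** This is the model of [1], with hyperparameters allowed to vary across layers. We also let two labels of a position point to the same parent, which reduces to their setting by duplicating that parent. The class contains transposed, sub-pixel and dilated convolutions, locally connected layers, and nearest-neighbor upsampling followed by convolution. Convolutions with circular or reflecting padding are regular. At infinite width, Layer Normalization amounts to a change of $\sigma_\ell$ [1, Proposition 6].

### 2.1 Infinite-Width Limit

Let $R_\ell(t)=\mathbb E[\sigma_\ell(Z)\sigma_\ell(Z')]$, where $Z,Z'$ are standard Gaussians of correlation $t$. This is a power series with nonnegative coefficients, with $R_\ell(1)=1$ and $R_\ell'(1)=\mathbb E[\dot\sigma_\ell(Z)^2]<\infty$ [11]. When the nonlinearity and bias are the same in all layers, the ordered regime is defined by $r:=(1-\beta^2)R'(1)<1$.

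For a matrix $\Gamma$ indexed by $I_{\ell-1}$, put

$$
(\mathcal A_\ell\Gamma)^{pp'}=\frac1{\sqrt{|A(p)||A(p')|}}\sum_{k\in A(p)\cap A(p')}\Gamma^{q_k(p)q_k(p')}.
$$

Fix an input, and let $\rho^{qq'}=x_q^Tx_{q'}/n_0$. Set $\Sigma^{(0)}=\rho$, $\Theta^{(0)}=0$, $R_0(t)=t$, and

$$
\begin{aligned}
\Sigma^{(\ell)}&=\beta_\ell^2+(1-\beta_\ell^2)\,\mathcal A_\ell\big[R_{\ell-1}(\Sigma^{(\ell-1)})\big],\\
\Theta^{(\ell)}&=\eta'_\ell\beta_\ell^2+(1-\beta_\ell^2)\,\mathcal A_\ell\big[\eta_\ell R_{\ell-1}(\Sigma^{(\ell-1)})+R'_{\ell-1}(\Sigma^{(\ell-1)})\odot\Theta^{(\ell-1)}\big].
\end{aligned}\tag{1}
$$

Functions, constants and the product $\odot$ act entrywise.

As the hidden widths tend to infinity one after another, each output channel at initialization converges to $\mathcal N(0,\Sigma^{(L)})$, and its NTK converges to $\Theta^{(L)}$. This is proved in [1, Appendix E] with constant hyperparameters and unit learning rates, by an induction that treats each layer separately. We take (1) as our definition, so all our results concern the limiting kernels.

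The diagonal of $\Theta^{(L)}$ is constant. We assume it is nonzero, and divide by it to obtain the *normalized NTK* $\vartheta$. Training only the last layer, at unit rates, gives $\vartheta=\Sigma^{(L)}$. Hence our lower bounds also apply to the covariance of the initial image.

### 2.2 Inputs

Throughout, we assume that $\|x_q\|^2=n_0$ and

$$
\rho^{qq'}\in[-\tfrac12,\tfrac12]\cup\{1\}\qquad\text{for all }q,q'\in I_0. \tag{2}
$$

This holds for a single latent vector, as in a GAN, and for spatially constant inputs. If the $x_q$ are independent and uniform on the sphere, it holds with probability at least $1-|I_0|^2e^{-n_0/8}$. Some assumption is needed, since a smooth positional encoding would supply a smooth kernel directly.

## 3 Structure of the NTK

An *overlap kernel* is a matrix $J^{pp'}=\nu(E_p\cap E_{p'})$, where the $E_p$ are sets of measure one in some measure space. Since $1-J^{pp'}=\frac12\nu(E_p\triangle E_{p'})$, the function $1-J$ satisfies the triangle inequality.

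Let $\Gamma$ be a correlation matrix, let $Z\sim\mathcal N(0,\Gamma)$, and let $\mathbf p=(p_0,\dots,p_m)$ be a sequence of positions. We define its total *innovation* by

$$
\mathcal I_\Gamma(\mathbf p)=\sum_{j=1}^m\operatorname{Var}\big(Z_{p_j}\mid Z_{p_0},\dots,Z_{p_{j-1}}\big).
$$

The reversed sequence is denoted by $\mathbf p^*$.

**Theorem 2.** *For every GB-NN, there is an overlap kernel $J$ on $I_L$ with the following properties.*

**Comparison:** *For all $p,p'$,*

$$
|\vartheta^{pp'}-J^{pp'}|\le\tfrac12(1-J^{pp'}). \tag{3}
$$

**Innovation:** *For every sequence $\mathbf p=(p_0,\dots,p_m)$,*

$$
\mathcal I_\vartheta(\mathbf p)+\mathcal I_\vartheta(\mathbf p^*)\ge1-J^{p_0p_m}. \tag{4}
$$

The constants do not deteriorate with depth. By (3), $1-\vartheta$ lies between $\frac12(1-J)$ and $\frac32(1-J)$, so

$$
1-\vartheta^{p_0p_m}\le3\sum_{j=1}^m\big(1-\vartheta^{p_{j-1}p_j}\big). \tag{5}
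$$

For a smooth kernel sampled at $m+1$ equally spaced points of a segment, the right side of (5) would be $O(1/m)$. For Brownian motion, the variances of the increments add up, as (5) permits. Inequality (4) says that this roughness remains when each pixel is predicted from all the preceding ones.

For regular networks the description is exact. Call a map $F$ from positions to a Euclidean space a *step map* if every $\|F(p)\|$ is $0$ or $1$, and every $\langle F(p),F(p')\rangle$ lies in $[-\frac12,\frac12]\cup\{1\}$. Distinct values of a step map are at distance at least one.

**Proposition 3.** *For a regular GB-NN, $\vartheta$ is a finite nonnegative combination of Gram matrices of step maps. If $\rho$ has entries in $\{0,1\}$, in particular for a single latent vector, then $\vartheta$ is an overlap kernel.*

*Conversely, for any prescribed depth and nonlinearities, every overlap kernel is a limit of normalized NTKs of regular GB-NNs with a single latent vector.*

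## 4 High Frequencies and Checkerboard Patterns

We now identify $I_L$ with the pixel grid $G=(\mathbb Z/N\mathbb Z)^D$, with unit vectors $e_1,\dots,e_D$. No relation between this grid and the graph is assumed. Averages over $G$ are written $\mathbb E_p$.

For integer frequencies $\xi\in(-N/2,N/2]^D$, let $\chi_\xi(p)=e^{2\pi i\xi\cdot p/N}$. The *power spectrum* of the NTK and its non-constant mass are

$$
\lambda(\xi)=\mathbb E_{p,p'}\big[\vartheta^{pp'}\chi_\xi(p'-p)\big],\qquad V=\sum_{\xi\ne0}\lambda(\xi).
$$

The $\lambda(\xi)$ are nonnegative and sum to one. The number $N^D\lambda(\xi)$ is the Rayleigh quotient of $\chi_\xi$, so it measures the initial speed at which training reduces an error of that frequency. It is an eigenvalue when $\vartheta$ is translation invariant. We assume $V>0$ and set

$$
\gamma(h)=\mathbb E_p\big[1-\vartheta^{p,p+h}\big]=\sum_\xi\lambda(\xi)\Big(1-\cos\frac{2\pi\xi\cdot h}N\Big). \tag{6}
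$$

In particular, $V=\mathbb E_h\gamma(h)$.

### 4.1 A Universal High-Frequency Tail

**Theorem 4.** *For every GB-NN, $\sum_{i=1}^D\gamma(e_i)\ge4V/(3N)$. Moreover, for every integer $1\le K\le N/30$,*

$$
\sum_{\|\xi\|_\infty>K}\lambda(\xi)\ \ge\ \frac{V}{360\,DK}.
$$

Nonlinearity normalization and layer-dependent learning rates can reshape the high-frequency spectrum, but cannot bring its mass below this level. No family of GB-NNs satisfies $\lambda(\xi)\le CV\|\xi\|^{-a}$ uniformly over growing resolutions with $a>D+1$.

The bound is not an effect of wrapping the image around a torus. Reflecting an image across its borders only duplicates output positions, so the theorem applies to the reflected image too.

For overlap kernels, the first inequality improves to $\sum_i\gamma(e_i)\ge4V/N$. This is an equality for the tent kernel $1-2|h|/N$, $|h|\le N/2$, when $D=1$ and $N$ is even.

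### 4.2 Eigenvalues

Without translation invariance, a kernel with high-frequency content can still have low rank. The kernel that separates the two halves of the image has rank two, at the cost of a fixed seam. We measure the largest jump between neighboring pixels by

$$
\kappa=\frac NV\max_{p,i}\big(1-\vartheta^{p,p+e_i}\big).
$$

Theorem 4 gives $D\kappa\ge4/3$, so bounded $\kappa$ is the best possible regularity.

**Theorem 5.** *For any GB-NN, let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $N^{-D}\vartheta$. For every integer $1\le K\le N/(145D\kappa)$,*

$$
\sum_{j>K}\mu_j\ \ge\ \frac{V}{7000\,D\kappa K}.
$$

Applied to $\Sigma^{(L)}$, this shows that training on partial observations cannot erase the roughness of the initial image.

**Corollary 6.** *Let $f_0\sim\mathcal N(0,\Sigma^{(L)})$ and $\partial_tf_t=-\Theta^{(L)}\nabla C(f_t)$, where the cost $C$ depends on the image only through $K$ fixed linear measurements. Compute $V$ and $\kappa$ from $\Sigma^{(L)}$, and suppose $1\le K\le N/(145D\kappa)$. Then, at every time $t$ and for every fixed target image $f^*$,*

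$$
\mathbb E\big[N^{-D}\|f_t-f^*\|^2\big]\ge\frac{V}{7000\,D\kappa K}.
$$

### 4.3 Fast Decay Forces Checkerboards

Let $\tau_K$ be the sum of the $\lambda(\xi)$, $\xi\ne0$, after the $K$ largest have been removed. The *period* $\operatorname{per}(\xi)$ is the least $m\ge1$ with $m\xi\equiv0\pmod N$. Checkerboard patterns are the modes whose period stays bounded as $N$ grows.

Ordered DC-NNs can have a very small $\tau_K$. Take stride $s$, a smooth nonlinearity, a constant input and $N=s^L$. By [1, Theorem 9], $V$ stays bounded below and $\gamma(h)\le C(j+1)r^j$ for $h\in s^jG$ and $j<L$. Averaging (6) over this subgroup gives $\tau_{s^{jD}}\le C(j+1)r^j$. This beats any prescribed power of $K$ when $r$ is small enough. The next theorem shows that such concentration is always due to checkerboards.

**Theorem 7.** *For every regular GB-NN and every integer $1\le K<N^D$, with $Q_K=(14\sqrt K)^K$,*

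$$
\sum_{\operatorname{per}(\xi)>Q_K}\lambda(\xi)\ \le\ 64\,K\,\tau_K.
$$

Consider any family of regular networks in which the $k$-th largest non-constant $\lambda(\xi)$ is at most $CVk^{-a}$, with $a>2$. Then $K\tau_K/V\to0$ uniformly over the family as $K\to\infty$. For every $\varepsilon>0$, all but $\varepsilon V$ of the mass therefore lies on modes whose period is bounded independently of the resolution. This conclusion makes no reference to strides or to any periodicity of the graph.

### 4.4 An Optimal Network in the Ordered Regime

The bounds are attained by a version of the resize-convolution proposed in [2]. Take a single latent vector and $I_\ell=(\mathbb Z/2^\ell\mathbb Z)^D$, so that $N=2^L$. Give each position of $I_1$ one label of its own. In the later layers, set

$$
A(p)=\{0,1\}^D,\qquad q_k(p)=\lfloor(p+k)/2\rfloor.
$$

**Theorem 8.** *In this network, use unit learning rates, a bias $0<\beta<1$, and a nonconstant $\sigma$ with Lipschitz derivative, such that $r<1$. Then $\vartheta$ is translation invariant. There is a constant $C=C(\sigma,\beta,D)$ such that, for all $L$ and all $K\ge1$,*

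$$
\kappa\le C,\qquad\sum_{\|\xi\|_\infty>K}\lambda(\xi)\le\frac{CV}K.
$$

This matches Theorem 4 in every dimension. For $D=1$, both $\tau_K$ and $\sum_{j>K}\mu_j$ are $O(V/K)$, which matches Theorem 5. Nonzero frequencies of period at most $Q_K$ satisfy $|\xi|\ge N/Q_K$, so they carry mass $o(V)$ as $L\to\infty$. The factor $K$ in Theorem 7 is therefore optimal too. Duplicating the output along further axes gives these last two conclusions in every dimension.

## 5 Conclusion

Among infinitely wide GB-NNs, the optimal relative mass above frequency $K$ is of order $1/K$. At constant in-degree, a more concentrated spectrum must consist of checkerboards. A fixed low-pass filter escapes these bounds, since filtering the output multiplies $\lambda$ by the squared modulus of its transfer function. Such a filter makes several connections into one neuron share a matrix, which GB-NNs forbid. This gives a theoretical reason for the role of fixed filters observed in [10].

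We have not treated finite width, Batch Normalization, or zero padding without the graph-based rescaling. The constants are not optimized, and we do not know the best growth of $Q_K$.

## Broader Impact

These are mathematical limits on an idealized model. They do not justify a test for detecting images made by trained networks of finite width.

## References

[1] A. Jacot, F. Gabriel, F. Ged, C. Hongler. Order and chaos: NTK views on DNN normalization, checkerboard and boundary artifacts. arXiv:1907.05715.

[2] A. Odena, V. Dumoulin, C. Olah. Deconvolution and checkerboard artifacts. *Distill*, 2016.

[3] R. Durall, M. Keuper, J. Keuper. Watch your up-convolution. arXiv:2003.01826.

[4] T. Dzanic, K. Shah, F. Witherden. Fourier spectrum discrepancies in deep network generated images. arXiv:1911.06465.

[5] K. Chandrasegaran, N.-T. Tran, N.-M. Cheung. A closer look at Fourier spectrum discrepancies for CNN-generated images detection. arXiv:2103.17195.

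[6] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*, 2018.

[7] Z. Cheng, M. Gadelha, S. Maji, D. Sheldon. A Bayesian perspective on the deep image prior. arXiv:1904.07457.

[8] A. Radhakrishnan, G. Stefanakis, M. Belkin, C. Uhler. Simple, fast, and flexible framework for matrix completion with infinite width neural networks. *PNAS*, 2022.

[9] Y. Sugawara, S. Shiota, H. Kiya. Super-resolution using convolutional neural networks without any checkerboard artifacts. arXiv:1806.02658.

[10] R. Heckel, M. Soltanolkotabi. Denoising and regularization via exploiting the structural bias of convolutional generators. arXiv:1910.14634.

[11] A. Daniely, R. Frostig, Y. Singer. Toward deeper understanding of neural networks. *NeurIPS*, 2016.

[12] A. Daniely, R. Frostig, V. Gupta, Y. Singer. Random features for compositional kernels. arXiv:1703.07872.

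[13] M. Deza, M. Laurent. *Geometry of Cuts and Metrics*. Springer, 1997.

[14] M. Charikar. Similarity estimation techniques from rounding algorithms. *STOC*, 2002.

[15] G. Porod. Die Röntgenkleinwinkelstreuung von dichtgepackten kolloiden Systemen. *Kolloid-Zeitschrift*, 1951.

[16] S. Berman. Local nondeterminism and local times of Gaussian processes. *Indiana Univ. Math. J.*, 1973.

[17] P. Cohen. On a conjecture of Littlewood and idempotent measures. *Amer. J. Math.*, 1960.

[18] B. Green, S. Konyagin. On the Littlewood problem modulo a prime. *Canad. J. Math.*, 2009.

[19] T. Sanders. An application of a local version of Chang's theorem. arXiv:math/0607668.

[20] P. Gopalan, R. O'Donnell, R. Servedio, A. Shpilka, K. Wimmer. Testing Fourier dimensionality and sparsity. *SIAM J. Comput.*, 2011.

## A Comparison and Innovation

We prove Theorem 2. Splitting the sets $E_p$ into atoms shows that the overlap kernels on a finite set $I$ are the matrices

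$$
J=\sum_{\emptyset\ne B\subset I}c_B\mathbf 1_B\mathbf 1_B^T,\qquad c_B\ge0,\qquad\sum_{B\ni p}c_B=1\ \text{ for all }p. \tag{7}
$$

They form a compact convex set. Taking product measures shows that this set is stable under $\odot$.

Call $(\Gamma,J)$ *admissible* if $\Gamma$ is a correlation matrix, $J$ is an overlap kernel, and (3) and (4) hold with $\Gamma$ in place of $\vartheta$.

Condition (3) says that every $(\Gamma^{pp'},J^{pp'})$ lies in the triangle $T$ with vertices $(1,1)$ and $(\pm\frac12,0)$. This triangle is stable under coordinatewise multiplication, because multiplication is bilinear and the product of any two vertices lies in $T$.

For (4), write $\Gamma^{pp'}=\langle\Phi(p),\Phi(p')\rangle$. The $j$-th term of $\mathcal I_\Gamma(\mathbf p)$ is the squared distance from $\Phi(p_j)$ to the span of $\Phi(p_0),\dots,\Phi(p_{j-1})$.

**Inputs and constants.** The pair of all-ones matrices is admissible. For $\rho$, take $J^{qq'}=\mathbf 1\{x_q=x_{q'}\}$. Then (3) follows from (2). If the endpoints of a sequence have the same input, (4) is trivial. Otherwise, the first input that differs from the initial one has innovation at least $1-\frac14$. The same holds for the reversed sequence, and (4) follows.

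**Convex combinations and limits.** Each conditional variance is an infimum, over linear predictors, of linear functions of $\Gamma$. Thus (4) is an intersection of closed half-spaces in $(\Gamma,J)$. The admissible pairs therefore form a compact convex set.

**Products.** Let $(\Gamma,J)$ and $(\Gamma',J')$ be admissible, with features $\Phi$ and $\Phi'$. The pair $(\Gamma\odot\Gamma',J\odot J')$ satisfies (3) by the stability of $T$.

Its features are $\Phi\otimes\Phi'$. The span of the earlier features is contained in the tensor product of the two earlier spans. If the factors have innovations $v,v'$ at some step, the projection onto that tensor product has squared norm $(1-v)(1-v')$. The innovation of the product is therefore at least $v+v'-vv'$.

List the $2m$ forward and backward innovations of the two factors as $(v_t)$ and $(v'_t)$. Their sums are at least $a=1-J^{p_0p_m}$ and $a'=1-(J')^{p_0p_m}$. The function $v+v'-vv'$ is nondecreasing in each variable on $[0,1]^2$. For a lower bound, we may thus decrease the entries until their sums equal $a$ and $a'$. Then

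$$
\sum_t(v_t+v'_t-v_tv'_t)\ge a+a'-aa'=1-(J\odot J')^{p_0p_m},
$$

which is (4).

**Layers.** Let $(\Gamma,J)$ be admissible on $I_{\ell-1}$, with features $\Phi$ and sets $E_q$. Define

$$
\widetilde J^{pp'}=\frac1{\max(|A(p)|,|A(p')|)}\sum_{k\in A(p)\cap A(p')}J^{q_k(p)q_k(p')}.
$$

This is the overlap kernel of the sets

$$
\bigcup_{k\in A(p)}\{k\}\times E_{q_k(p)}\times\big[0,1/|A(p)|\big]
$$

for the product of counting measure, $\nu$ and Lebesgue measure. We claim that $(\mathcal A_\ell\Gamma,\widetilde J)$ is admissible.

To check (3), put

$$
y=\frac{|A(p)\cap A(p')|}{\sqrt{|A(p)||A(p')|}},\qquad z=\frac{|A(p)\cap A(p')|}{\max(|A(p)|,|A(p')|)}.
$$

Then $z\le y\le\sqrt z\le(1+z)/2$, so $(y,z)\in T$. If there is a common label, the new pair of entries is the product of $(y,z)$ with an average of points of $T$. Otherwise it is $(0,0)$. In both cases it lies in $T$.

To check (4), note that $\mathcal A_\ell\Gamma$ has features with one orthogonal block per label. At position $p$, block $k$ equals $|A(p)|^{-1/2}\Phi(q_k(p))$ if $k\in A(p)$, and zero otherwise.

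Fix $\mathbf p$, and let $M=|\bigcup_jA(p_j)|$. Predicting each block separately can only reduce the error. The innovation at step $j$ is therefore at least $M^{-1}\sum_{k\in A(p_j)}v_{j,k}$, where

$$
v_{j,k}=\operatorname{dist}\Big(\Phi(q_k(p_j)),\ \operatorname{span}\{\Phi(q_k(p_i)):i<j,\ k\in A(p_i)\}\Big)^2.
$$

The same bound holds backward. We add up the contributions of each of the $M$ labels.

- A label outside $A(p_0)$ contributes $1$ at its first appearance in the forward direction.
- A label outside $A(p_m)$ contributes $1$ at its first appearance in the backward direction.
- A label $k\in A(p_0)\cap A(p_m)$ contributes at least $1-J^{q_k(p_0)q_k(p_m)}$ in the two directions together. This is (4) for the sequence of parents $q_k(p_j)$, over those $j$ with $k\in A(p_j)$.

Consequently,

$$
\mathcal I_{\mathcal A_\ell\Gamma}(\mathbf p)+\mathcal I_{\mathcal A_\ell\Gamma}(\mathbf p^*)\ge1-\frac1M\sum_{k\in A(p_0)\cap A(p_m)}J^{q_k(p_0)q_k(p_m)}\ge1-\widetilde J^{p_0p_m}.
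$$

The last step uses that $J$ has nonnegative entries and that $M\ge\max(|A(p_0)|,|A(p_m)|)$.

**Induction.** Consider the nonnegative multiples of matrices $\Gamma$ that belong to an admissible pair. They form closed convex cones, stable under $\odot$ and the maps $\mathcal A_\ell$, and containing $\rho$ and the nonnegative constants. The series $R_\ell$ and $R'_\ell$ have nonnegative summable coefficients, and each $\Sigma^{(\ell)}$ has unit diagonal. By (1), these cones contain every $\Sigma^{(\ell)}$ and $\Theta^{(\ell)}$. Normalizing $\Theta^{(L)}$ proves the theorem. ∎

## B Regular Networks

We prove Proposition 3. Consider the convex cone generated by Gram matrices of step maps. It is closed, because its nonzero generators form a compact set of matrices of trace at least one. It contains $\rho$ and the nonnegative constants. It is stable under $\odot$, because a tensor product of step maps is a step map.

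Suppose that $|A(p)|=a$ throughout layer $\ell$, and let $\Gamma$ be the Gram matrix of a step map $F$. Define $F_k(p)=F(q_k(p))$ if $k\in A(p)$, and $F_k(p)=0$ otherwise. Each $F_k$ is a step map, and $\mathcal A_\ell\Gamma$ is $1/a$ times the sum of their Gram matrices. The first assertion now follows from (1).

If $\rho$ has entries in $\{0,1\}$, it is the sum of the matrices $\mathbf 1_B\mathbf 1_B^T$ over the classes $B$ of equal inputs. The same argument applies with indicator functions in place of step maps, and gives the form (7).

For the converse, the constraints in (7) define a rational polytope, in which rational points are dense. It suffices to treat $c_B=m_B/m$ with integers $m_B,m$. Let every layer before the last have a single position. In the last layer, create $m_B$ labels for each $B$, and give them to exactly the positions in $B$. Every output position then has $m$ labels. With $\beta_L=0$ and $\eta_L=1$, equation (1) gives

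$$
\vartheta^{pp'}=|A(p)\cap A(p')|/m=J^{pp'}.\qquad∎
$$

## C High Frequencies

We prove Theorem 4. Averaging (5) over translations gives

$$
\gamma(h_1+\dots+h_m)\le3\sum_{j=1}^m\gamma(h_j). \tag{8}
$$

Represent $h$ with coordinates in $(-N/2,N/2]$. Then $\gamma(h)\le3\sum_i|h_i|\gamma(e_i)$ and $\mathbb E_h|h_i|\le N/4$. This proves the first assertion. For overlap kernels, the factor $3$ can be omitted.

For the second assertion, fix an axis $i$, and put

$$
g(t)=\gamma(te_i),\qquad T_i=\sum_{|\xi_i|>K}\lambda(\xi),\qquad t_0=\Big\lfloor\frac N{30K}\Big\rfloor\ge\frac N{60K}.
$$

If $|t|\le t_0$ and $|\xi_i|\le K$, the angle $\theta=2\pi\xi_it/N$ satisfies $|15\theta|\le\pi$. Hence

$$
1-\cos15\theta\ge\frac{450}{\pi^2}\theta^2\ge90(1-\cos\theta).
$$

The remaining frequencies contribute at most $2T_i$ to $g(t)$. By (6) and (8),

$$
90\big(g(t)-2T_i\big)\le g(15t)\le45\,g(t).
$$

Thus $g(t)\le4T_i$ whenever $|t|\le t_0$.

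Every residue modulo $N$ is a sum of $30K$ integers of absolute value at most $t_0$. A second use of (8) gives $g(t)\le360KT_i$ for all $t$. Averaging over $t$ yields $\sum_{\xi_i\ne0}\lambda(\xi)\le360KT_i$. Summing over the axes,

$$
V\le360K\sum_iT_i\le360DK\sum_{\|\xi\|_\infty>K}\lambda(\xi).\qquad∎
$$

## D Eigenvalues and Training

**Proof of Theorem 5.** Let $\Phi$ be a feature map for $\vartheta$, and let $\delta=\sum_{j>K}\mu_j$. The operator $\mathbb E_p[\Phi(p)\Phi(p)^T]$ has the same nonzero eigenvalues as $N^{-D}\vartheta$. Hence there is an orthogonal projection $\Pi$ of rank at most $K$ with

$$
\mathbb E_p\|\Phi(p)-\Pi\Phi(p)\|^2=\delta.
$$

Set $m=\lceil144D\kappa K\rceil$. Since $D\kappa\ge4/3$, we have $m\le145D\kappa K\le N$. Choose $p\in G$ and $h\in\{0,\dots,N-1\}^D$ uniformly and independently, and define

$$
p_j=p+\lfloor jh/m\rfloor,\qquad u_j=\Phi(p_j)-\Phi(p_{j-1}).
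$$

Each $p_j$ is uniform, so $\mathbb E\|u_j-\Pi u_j\|^2\le4\delta$. Consecutive points are joined by at most $2DN/m$ grid edges. By (5),

$$
\|u_j\|^2=2(1-\vartheta^{p_{j-1}p_j})\le12D\kappa V/m.
$$

Let $v_j$ be the innovation at step $j$. Let $z_j$ be the corresponding Gram–Schmidt unit vector, or zero if $v_j=0$. Since $z_j$ is orthogonal to $\Phi(p_{j-1})$,

$$
\sqrt{v_j}=\langle u_j,z_j\rangle\le\|u_j\|\,\|\Pi z_j\|+\|u_j-\Pi u_j\|.
$$

The nonzero $z_j$ are orthonormal, so $\sum_j\|\Pi z_j\|^2\le K$. Squaring, summing and taking expectations gives

$$
\mathbb E\,\mathcal I_\vartheta(\mathbf p)\le\frac{24D\kappa KV}m+8m\delta\le\frac V6+8m\delta.
$$

The same bound holds for $\mathbf p^*$. The endpoints $p_0,p_m$ are independent and uniform, so Theorem 2 gives

$$
\tfrac23V\le\mathbb E\big[1-J^{p_0p_m}\big]\le\tfrac13V+16m\delta.
$$

Therefore $\delta\ge V/(48m)\ge V/(7000D\kappa K)$. ∎

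**Proof of Corollary 6.** The gradient of $C$ lies in the span of the $K$ measurement vectors. Thus $f_t-f_0$ lies in a deterministic subspace of dimension at most $K$. Let $\Pi^\perp$ project onto its orthogonal complement. Since $f_0$ is centered,

$$
\mathbb E\|f_t-f^*\|^2\ge\mathbb E\|\Pi^\perp(f_0-f^*)\|^2\ge\operatorname{tr}(\Pi^\perp\Sigma^{(L)}).
$$

This trace is at least the sum of all but the $K$ largest eigenvalues of $\Sigma^{(L)}$. Theorem 5 for $\Sigma^{(L)}$ concludes the proof. ∎

## E Checkerboard Patterns

We prove Theorem 7. Let $\Lambda$ consist of $K$ nonzero frequencies with the largest values of $\lambda$. For a step map $F$ on $G$, complexify its target space and put

$$
\widehat F(\xi)=\mathbb E_p\big[F(p)\overline{\chi_\xi(p)}\big],\qquad w_\xi=\|\widehat F(\xi)\|,\qquad\delta=\sum_{\xi\notin\Lambda\cup\{0\}}w_\xi^2.
$$

The Gram matrix of $F$ has power spectrum $w_\xi^2$. By Proposition 3 and linearity, it suffices to prove

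$$
\sum_{\operatorname{per}(\xi)>Q_K}w_\xi^2\le64K\delta. \tag{9}
$$

Since $\sum_\xi w_\xi^2\le1$, we may assume that $\delta\le1/(64K)$.

**Approximate periods form a subgroup.** Let $P=\sum_{\xi\in\Lambda}\widehat F(\xi)\chi_\xi$, write $\nabla_hP=P(\cdot+h)-P$, and define $a(h)\ge0$ by

$$
a(h)^2=\mathbb E_p\|\nabla_hP(p)\|^2=\sum_{\xi\in\Lambda}w_\xi^2|\chi_\xi(h)-1|^2.
$$

The function $a$ is subadditive. By Cauchy–Schwarz, $\|\nabla_hP(p)\|\le\sqrt K\,a(h)$ for every $p$. Set

$$
H=\big\{h\in G:a(h)\le1/(2\sqrt K)\big\}.
$$

For $h\in H$, we have $\|\nabla_hP(p)\|\le\frac12$, whereas $\nabla_hF(p)$ is zero or has norm at least one. In either case,

$$
\|\nabla_hP(p)\|\le\|\nabla_h(F-P)(p)\|.
$$

Parseval's identity now gives

$$
a(h)^2\le4\delta\le\frac1{16K}\qquad(h\in H). \tag{10}
$$

By subadditivity, $H$ is closed under addition. As $G$ is finite and $0\in H$, it is a subgroup.

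**The spectrum concentrates on its annihilator.** Let $H^\perp$ be the group of frequencies with $\chi_\xi=1$ on $H$. For $\xi\notin H^\perp$, the average of $|\chi_\xi-1|^2$ over $H$ is $2$. Averaging (10) gives $\sum_{\xi\in\Lambda\setminus H^\perp}w_\xi^2\le2\delta$, and hence

$$
\sum_{\xi\notin H^\perp}w_\xi^2\le3\delta. \tag{11}
$$

**The index is bounded.** For each $\xi\in\Lambda$, cut the unit circle into $\lfloor4\pi Kw_\xi\rfloor+1$ equal arcs. Suppose that $\chi_\xi(h)$ and $\chi_\xi(h')$ lie in the same arc for every $\xi\in\Lambda$. Then each $w_\xi|\chi_\xi(h)-\chi_\xi(h')|$ is at most $1/(2K)$, so $h-h'\in H$. By the arithmetic–geometric mean inequality and Cauchy–Schwarz,

$$
[G:H]\le\prod_{\xi\in\Lambda}(1+4\pi Kw_\xi)\le\Big(1+4\pi\sum_{\xi\in\Lambda}w_\xi\Big)^K\le(1+4\pi\sqrt K)^K\le Q_K.
$$

Since $|H^\perp|=[G:H]$, every element of $H^\perp$ has period at most $Q_K$. Thus (11) implies (9). ∎

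## F Resize-Convolution in the Ordered Regime

We prove Theorem 8. Suppose that $\Gamma^{qq'}=u(q'-q)$. As $k$ ranges over $\{0,1\}^D$, so does $(p+k)\bmod2$. For $\ell\ge2$, it follows that

$$
(\mathcal A_\ell\Gamma)^{p,p+h}=2^{-D}\sum_{k\in\{0,1\}^D}u\big(\lfloor(h+k)/2\rfloor\big)=:(\mathcal Au)(h).
$$

The first-layer kernels are translation invariant, so all later ones are too. We regard them as functions of $h$. The operator $\mathcal A$ is monotone, fixes constants and preserves means. If $u(0)=0$, then $(\mathcal Au)(e_i)=u(e_i)/2$.

Let $\phi=\beta^2+(1-\beta^2)R$. Then $\phi(1)=1$, $\phi'(1)=r\in(0,1)$, and $\phi''(1)=(1-\beta^2)\mathbb E[\ddot\sigma(Z)^2]<\infty$. Define

$$
t_\ell=\Theta^{(\ell)}(0)=\frac{1-r^\ell}{1-r},\qquad d_\ell=1-\Sigma^{(\ell)},\qquad g_\ell=t_\ell-\Theta^{(\ell)}.
$$

The functions $d_\ell$ and $g_\ell$ are nonnegative and vanish at zero, and $d_1=g_1=(1-\beta^2)\mathbf 1_{h\ne0}$. Equation (1) becomes

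$$
\begin{aligned}
d_{\ell+1}&=\mathcal A\big[1-\phi(1-d_\ell)\big],\\
g_{\ell+1}&=\mathcal A\big[1-\phi(1-d_\ell)+t_\ell\big(r-\phi'(1-d_\ell)\big)+\phi'(1-d_\ell)g_\ell\big].
\end{aligned}
$$

Since $\phi$ has nonnegative coefficients, for $0\le d\le1$ we have

$$
\phi'(1-d)\,d\le1-\phi(1-d)\le rd,\qquad0\le r-\phi'(1-d)\le\phi''(1)\,d.
$$

**Neighboring pixels.** Induction gives $d_\ell\le(1-\beta^2)r^{\ell-1}$ everywhere, and $d_\ell(e_i)\le(r/2)^{\ell-1}$. With $C_1=1+\phi''(1)/(r(1-r))$, we also have

$$
g_{\ell+1}(e_i)\le\frac r2\big(g_\ell(e_i)+C_1d_\ell(e_i)\big).
$$

Therefore $g_L(e_i)\le C_1L(r/2)^{L-1}$.

**Typical pairs of pixels.** Put $r_\ell=\phi'\big(1-(1-\beta^2)r^{\ell-1}\big)$. These numbers are positive, because $\beta>0$ and $\sigma$ is nonconstant. Since $0\le r-r_\ell\le\phi''(1)r^{\ell-1}$, the product $c_1=\prod_{\ell\ge1}(r_\ell/r)$ is positive. Writing a bar for the mean over $h$, the recursions give

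$$
\bar d_{\ell+1}\ge r_\ell\bar d_\ell,\qquad\bar g_{\ell+1}\ge r_\ell(\bar d_\ell+\bar g_\ell).
$$

Hence $\bar g_L\ge c_1\bar d_1Lr^{L-1}$. Now $V=\bar g_L/t_L$, $\gamma(e_i)=g_L(e_i)/t_L$ and $N=2^L$, so

$$
\kappa\le\frac{2C_1}{c_1\bar d_1}.
$$

This bound is independent of $L$.

**The spectral tail.** By Proposition 3, $\vartheta$ is an overlap kernel, so $\gamma(te_i)\le t\kappa V/N$ for integers $t\ge0$. Let $M=\lceil N/K\rceil$. For $|\xi_i|>K$,

$$
\Big|\frac1M\sum_{t=0}^{M-1}\chi_\xi(te_i)\Big|\le\frac1{M|\sin(\pi\xi_i/N)|}\le\frac N{2M|\xi_i|}\le\frac12.
$$

Averaging (6) over $h=te_i$ for $0\le t<M$ gives

$$
\frac12\sum_{|\xi_i|>K}\lambda(\xi)\le\frac{\kappa V}K.
$$

Summing over the $D$ axes completes the proof. ∎
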